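# Nonparametric regression in Orlicz spaces: an exact criterion for universal consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regularized regression with an arbitrary finite Young function $\Phi$ as loss. The feature space has modulus of convexity of power type $q$, and the regularizer is $\eta\|\cdot\|^r$ plus a nonnegative convex term, with $1<r\le q$. We assume bounded features, no approximation error, and $\mathsf E\Phi(cY)<+\infty$ for some $c>1$. We give a necessary and sufficient condition on the vanishing regularization parameters for the risk to converge in probability in all such problems. It is expressed through a Moreau envelope of $\Phi$. For problems with a unique regression function, convergence in the Orlicz norm holds universally exactly when, in addition, $\Phi$ satisfies the $\Delta_2$ condition.

## 1. Nonparametric regression with a Young function

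Throughout, $(X,Y)$ is a random variable on $(\Omega,\mathfrak A,\mathsf P)$ with values in $\mathcal X\times\mathbb R$, law $P$ and first marginal $P_{\mathcal X}$. The $Z_i=(X_i,Y_i)$ are independent copies of it, $P_n$ is the empirical measure of $Z_1,\dots,Z_n$, and $Ph=\int h\,\mathrm dP$.

A *Young function* is an even convex $\Phi\colon\mathbb R\to\mathbb R_+$ that vanishes only at $0$. We write $\Phi\in\Delta_2$ if $\sup_{t\ge1}\Phi(2t)/\Phi(t)<+\infty$. The $\Phi$-risk, its empirical version and the Luxemburg norm are
$$R(f)=\mathsf E\,\Phi(Y-f(X)),\qquad R_n(f)=\frac1n\sum_{i=1}^n\Phi(Y_i-f(X_i)),$$
$$\|f\|_\Phi=\inf\{a>0\mid \mathsf E\,\Phi(f(X)/a)\le1\}.$$
Let $R_*$ be the infimum of $R$ over all measurable functions. A *regression function* $f_*$ is one that attains it. Given a Banach space $\mathcal F$, a linear map $A\colon\mathcal F\to\mathbb R^{\mathcal X}$, a regularizer $G$ and a sequence $\lambda_n\to0$ in $\mathbb R_{++}$, we estimate $f_*$ by $Au_n$, where
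$$u_n=\operatorname*{argmin}_{u\in\mathcal F}\ R_n(Au)+\lambda_nG(u).\tag{1}$$

**Earlier work.** Salzo [1] raises the question of regression in Orlicz spaces and treats $\Phi=|\cdot|^p$ with $p>1$. When $\mathcal F$ has modulus of convexity of power type $q$ and $G=\eta\|\cdot\|^r+H$, he obtains $\|Au_n-f_*\|_p\to0$ in probability under
$$\lambda_n^{p/r}\,n^{1/\max\{p,q\}}\to+\infty.\tag{2}$$
Combettes, Salzo and Villa [2] give sufficient conditions for general convex losses, in terms of local Lipschitz constants and the modulus of total convexity of $G$. For Hilbert spaces and losses of growth $p$, Köhler [4] requires $n\lambda_n^{\max\{p+1,\,p(p+1)/2\}}\to+\infty$, which relaxes the condition in [3]. The recent analyses [5, 6] concern losses of at most polynomial growth. For least squares in Hilbert spaces, leave-one-out bounds reach the order $\lambda_n\asymp1/n$ [7, 8].

**The criterion.** Fix $q\in[2,+\infty[$ and $r\in\,]1,+\infty[$, and set
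$$\rho_n=\lambda_n^{-1/r},\qquad \mu_n=\frac n{\rho_n^q},\qquad \Phi_\mu(s)=\min_{t\in\mathbb R}\Big(\Phi(t)+\frac\mu q|s-t|^q\Big).$$
Our condition is that, for some $M\ge1$ and all large $n$,
$$(\forall s\in[1,\rho_n/M])\qquad \Phi(s)\le M\,s\,\Phi_{\mu_n}'(s).\tag{C}$$
For $r\le q$ and under Assumption 4.1 below, (C) characterizes universal risk consistency for every Young function (Theorem 5.1). Universal consistency in $\|\cdot\|_\Phi$ is characterized by (C) together with $\Delta_2$ (Theorem 5.2). For example, (C) reads $\liminf\lambda_n(\log n)^{r/\beta}>0$ when $\Phi=e^{|\cdot|^\beta}-1$ with $\beta\ge1$. For $q>2$, a pointwise smaller loss can require polynomially more regularization (Example 6.3). Theorem 7.1 gives almost sure convergence for $\Delta_2$ losses and general regularizers, at a logarithmic cost. It improves (2) for every $r>1$.

The sufficiency proof builds on algorithmic stability [9], and in particular on Zhang's bound for the effect of deleting an observation by the subgradient of the loss at the full-sample solution [7]. Proximal maps and Moreau envelopes also link in-sample and out-of-sample errors in high-dimensional regression with Gaussian-type designs [10, 11].

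## 2. Some convex analysis

The function $\Phi(t)/t$ is increasing on $\mathbb R_{++}$. If $\alpha\in\partial\Phi(t)$ and $\theta>1$, then
$$\Phi(t)\le\alpha t\le\frac{\Phi(\theta t)}{\theta-1}.\tag{3}$$

**Proposition 2.1** (Xu and Roach [12]). *Let $\mathcal F$ have modulus of convexity $\delta_{\mathcal F}$ of power type $q$, and let $1<r\le q$. There is $c_0>0$ such that, whenever $\|u\|,\|v\|\le\rho$ and $u^*\in\partial\|\cdot\|^r(u)$,*
$$\|v\|^r\ge\|u\|^r+\langle v-u,u^*\rangle+c_0\rho^{r-q}\|v-u\|^q.\tag{4}$$

Indeed, [12] bounds the remainder from below by a positive multiple of $\int_0^1t^{-1}N_t^r\,\delta_{\mathcal F}\big(t\|v-u\|/(2N_t)\big)\mathrm dt$, where $N_t=\max\{\|u\|,\|u+t(v-u)\|\}\le\rho$.

The minimum defining $\Phi_\mu(s)$ is attained at a unique point $t=t_\mu(s)$, which is characterized by $\mu|s-t|^{q-2}(s-t)\in\partial\Phi(t)$. This subgradient equals $\Phi'_\mu(s)$. The function $\Phi'_\mu$ is odd, and for $s>0$ we have $0\le t<s$ and $\Phi_\mu'(s)>0$.

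**Lemma 2.2.** *Let $s,\mu,\nu>0$, $t'\in\mathbb R$ and $\alpha\in\partial\Phi(t')$. Then the following hold.*

1. *$\Phi'_\mu(s)\le\max\{|\alpha|,\mu|s-t'|^{q-1}\}$. In particular, $\Phi'_\mu(s)\le\mu s^{q-1}$ and $s\Phi'_\mu(s)\le\Phi(2s)$.*
2. *If $t'\in[0,s]$, then $\Phi'_\mu(s)\ge\min\{\alpha,\mu(s-t')^{q-1}\}$.*
3. *If $\xi\in\,]0,1]$, $B\ge1$ and $\nu\xi^{q-1}\le B\mu$, then $\Phi'_\nu(\xi s)\le B\Phi'_\mu(s)$.*
4. *For every $S\ge1$, replacing $[1,\rho_n/M]$ by $[S,\rho_n/M]$ in (C) gives an equivalent condition.*

*Proof.* Let $t=t_\mu(s)$.

1: If $t'\le t$, then $\Phi'_\mu(s)\le\mu(s-t')^{q-1}$. If $t'>t$, then $\Phi'_\mu(s)\le\alpha$ by monotonicity of $\partial\Phi$. The special cases come from $t'=0$, and from $t'=s$ with (3).

2: Argue in the same way with the cases $t'\ge t$ and $t'<t$.

3: There is $\alpha'\in\partial\Phi(\xi t)$ with $0\le\alpha'\le\Phi'_\mu(s)$. Apply item 1 to $\nu$, $\xi s$ and $t'=\xi t$.

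4: Since $\rho_n\to+\infty$, the inequality at $s=S$ gives $\mu_n\ge\underline\mu:=\Phi(S)/(MS^q)$ for large $n$. By item 3, $s\Phi'_{\mu_n}(s)\ge\Phi'_{\underline\mu}(1)>0$ on $[1,S]$, so it suffices to enlarge $M$. ∎

## 3. The $\Phi$-regression function

Suppose that $\mathsf E\Phi(cY)<+\infty$ for some $c>1$. By convexity, $\Phi(c'(Y-f(X)))$ is then integrable for every bounded measurable $f$ and every $c'\in\,]0,c[$. For $K\in\mathbb N^*$, let $R^K$ be the infimum of $\mathsf E[\Phi(Y-f(X))\wedge K]$ over measurable $f$.

**Lemma 3.1.**

1. *A regression function exists, and $R^K\to R_*$.*
2. *If $f_*$ is a.e. unique and $R(f_k)\to R_*$, then $\int\Phi((f_k-f_*)/2)\,\mathrm dP_{\mathcal X}\to0$. If also $\Phi\in\Delta_2$, then $\|f_k-f_*\|_\Phi\to0$.*

*Proof.* 1: For a.e. $x$, the function $C_x(a)=\int\Phi(y-a)P(\mathrm dy|x)$ is finite, convex and coercive. Its smallest and largest minimizers are measurable in $x$, as one sees by comparing infima over rational $a$. Both are regression functions.

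Let $m_K(x)=\inf_{a\in\mathbb Q}\int(\Phi(y-a)\wedge K)P(\mathrm dy|x)$, which increases with $K$ and is at most $\min C_x$. Let $a_K$ attain this infimum within $1/K$. Fatou's lemma shows first that $(a_K)$ is bounded, and then, along a convergent subsequence, that $\lim m_K(x)\ge\min C_x$. Hence $R_*\ge R^K\ge\int m_K\,\mathrm dP_{\mathcal X}\to R_*$.

2: Here $C_x$ has a unique minimizer for a.e. $x$, and $C_x(f_k(x))-\min C_x\to0$ in $L^1$. Passing to a.e. convergent subsequences shows that $f_k\to f_*$ in measure. By Scheffé's lemma, $\Phi(Y-f_k(X))$ converges in $L^1$. Since
$$2\Phi\big((f_k-f_*)(X)/2\big)\le\Phi(Y-f_k(X))+\Phi(Y-f_*(X)),$$
Vitali's theorem gives the first claim. Under $\Delta_2$ we have $\Phi(at)\le C_a(1+\Phi(t/2))$ for each $a>0$. So Vitali's theorem also gives $\int\Phi(a(f_k-f_*))\,\mathrm dP_{\mathcal X}\to0$ for each $a>0$, which is norm convergence. ∎

Strict convexity of $\Phi$ is enough for uniqueness of $f_*$.

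## 4. Feature maps and empirical risks

**Assumption 4.1.**

- $\mathcal F$ is a separable Banach space and $Au(x)=\langle u,\Lambda(x)\rangle$, where $\Lambda\colon\mathcal X\to\mathcal F^*$ is measurable, has separable range, and satisfies $\|\Lambda(\cdot)\|\le\kappa$ for some $\kappa>0$.
- $\mathsf E\Phi(cY)<+\infty$ for some $c>1$.
- $G\colon\mathcal F\to[0,+\infty]$ satisfies $\inf_{u\in\operatorname{dom}G}R(Au)=R_*$.

The last requirement is necessary for consistency. Write $e_u(x,y)=y-Au(x)$, and fix $(\bar w_k)$ in $\operatorname{dom}G$ with $R(A\bar w_k)\to R_*$. For a given outcome, call a sequence $(w_n)$ *asymptotically optimal* if
$$\limsup\big(R_n(Aw_n)+\lambda_nG(w_n)\big)\le R_*.$$

With $q^*=q/(q-1)$, the space $\mathcal F^*$ has *type $q^*$* if there is $T\ge1$ such that $\mathsf E\|\sum\chi_iu_i^*\|^{q^*}\le T^{q^*}\sum\|u_i^*\|^{q^*}$ for all finite families $(u_i^*)$ and independent random signs $\chi_i$. This holds when $\mathcal F$ has modulus of convexity of power type $q$ [13, Section 1.e].

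**Lemma 4.2.** *Suppose that Assumption 4.1 holds and that $\mathcal F^*$ has type $q^*$. There is an event $\Omega_0$ of probability one on which $R_n(A\bar w_k)\to R(A\bar w_k)$ for all $k$, and on which every asymptotically optimal sequence with $\|w_n\|=O(n^{1/q})$ satisfies $R_n(Aw_n)\to R_*$, $\lambda_nG(w_n)\to0$ and, for all $K\in\mathbb N^*$,*
$$\limsup P\big(\Phi(e_{w_n})\wedge K\big)\le R_*,\qquad \limsup P_n\big(\Phi(e_{w_n})-K\big)_+\le R_*-R^K.\tag{5}$$

*Proof.* Fix $B,K\in\mathbb N^*$, and let $\ell$ be a Lipschitz constant of $\psi=\Phi\wedge K$. We claim that almost surely
$$\sup_{\|u\|\le Bn^{1/q}}|(P_n-P)\psi(e_u)|\to0.\tag{6}$$
Given $\varepsilon>0$, write $\Lambda=\Lambda_0+\Lambda_1$, where $\Lambda_0$ takes finitely many values and $\mathsf E\|\Lambda_1(X)\|^{q^*}\le\varepsilon^{q^*}$. The functions $\langle u,\Lambda_0\rangle$ with $\|u\|\le Bn^{1/q}$ have a uniform $1/n$-net whose size is polynomial in $n$. For $g$ in this net, set
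$$S_g=\sup_{\|u\|\le Bn^{1/q}}\big|(P_n-P)\,\psi\big(y-g(x)-\langle u,\Lambda_1(x)\rangle\big)\big|.$$
Symmetrization, the contraction principle [14, Theorem 4.12] and the type inequality give
$$\mathsf ES_g\le\frac K{\sqrt n}+4\ell Bn^{1/q-1}\,\mathsf E\Big\|\sum_{i=1}^n\chi_i\Lambda_1(X_i)\Big\|\le\frac K{\sqrt n}+4\ell BT\varepsilon.$$
By the bounded differences inequality, $\mathsf P[S_g>\mathsf ES_g+\varepsilon]\le e^{-2n\varepsilon^2/K^2}$. A union bound and the Borel–Cantelli lemma bound the upper limit in (6) by $(4\ell BT+1)\varepsilon$ almost surely. This proves the claim.

Let $\Omega_0$ be the event on which (6) holds for all $B,K$ and the strong law holds for all $\bar w_k$. On $\Omega_0$, (6) gives the first inequality in (5), and also $\liminf P_n(\Phi(e_{w_n})\wedge K)\ge R^K$. The latter gives the second inequality in (5). Letting $K\to+\infty$, it also gives $\liminf R_n(Aw_n)\ge R_*$, from which the remaining assertions follow. ∎

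## 5. The problem of consistency

A *$(q,r)$-problem* consists of data satisfying Assumption 4.1 in which $\mathcal F$ has modulus of convexity of power type $q$ and
$$G=\eta\|\cdot\|^r+H,\qquad\eta>0,$$
with $H\colon\mathcal F\to[0,+\infty]$ proper, convex and lower semicontinuous. The minimizer in (1) then exists and is unique. By uniform convexity it depends continuously on $(\Lambda(X_i),Y_i)_{i\le n}$, so it is measurable.

**Theorem 5.1 (Consistency).** *Let $\Phi$ be a Young function, let $q\ge2$ and $1<r\le q$, and let $\lambda_n\to0$. The following are equivalent.*

1. *Condition (C) holds.*
2. *In every $(q,r)$-problem, $R(Au_n)\to R_*$ in probability.*
3. *The same holds in every $(q,r)$-problem with $\mathcal F=\ell^q$, $G=\|\cdot\|^r$ and $Y=f_*(X)$ bounded.*

*The implication 3 ⇒ 1 also holds for $r>q$.*

**Theorem 5.2 (Consistency in the Orlicz norm).** *Under the same hypotheses, the following are equivalent.*

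1. *Condition (C) holds and $\Phi\in\Delta_2$.*
2. *In every $(q,r)$-problem with an a.e. unique regression function, $\|Au_n-f_*\|_\Phi\to0$ in probability.*

*Under (C) alone, $\int\Phi((Au_n-f_*)/2)\,\mathrm dP_{\mathcal X}\to0$ in probability in all these problems.*

### 5.1 Sufficiency

Assume (C) and $r\le q$. By Lemma 2.2(1), for large $n$,
$$(\forall s\in[1,\rho_n/M])\qquad\Phi(s)\le M\mu_ns^q.\tag{7}$$
The two endpoints give $\rho_n=O(n^{1/q})$ and $\Phi(\rho_n/M)\le n$. By convexity,
$$h_n=o(\rho_n)\quad\Longrightarrow\quad\Phi(h_n)=o(n).\tag{8}$$

On $\Omega_0$, every asymptotically optimal sequence has norm $O(\rho_n)$, because $G\ge\eta\|\cdot\|^r$. So Lemma 4.2 applies to it and shows that its norm is $o(\rho_n)$. Comparison with the $\bar w_k$ shows that $(u_n)$ is such a sequence. Choose deterministic $\varepsilon_n\to0$ with $\varepsilon_n\rho_n\to+\infty$ and $\mathsf P[\|u_n\|\le\varepsilon_n\rho_n]\to1$, and set
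$$\sigma_n=\kappa\varepsilon_n\rho_n/(c-1).$$

For a list $\mathbf z=(z_1,\dots,z_{n+1})$ of points $z_i=(x_i,y_i)$, let $v$ minimize
$$J(u)=\sum_{i=1}^{n+1}\Phi(e_u(z_i))+n\lambda_nG(u).$$
Let $v^i$ minimize the functional $J^i$ obtained by deleting the $i$-th summand. Set $t_i=e_v(z_i)$ and $s_i=e_{v^i}(z_i)$. By the subdifferential sum rule, there are $\alpha_i\in\partial\Phi(t_i)$ with
$$\sum_{i=1}^{n+1}\alpha_i\Lambda(x_i)\in n\lambda_n\partial G(v).\tag{9}$$

**Step 1.** *There are constants $C_1,C_2$ such that, for all large $n$, all $\mathbf z$ and all $L\ge1$,*
$$\|v\|,\|v^i\|\le\rho_n\ \text{ and }\ C_1L<|s_i|\le\rho_n/M\quad\Longrightarrow\quad|t_i|>L\ \text{ and }\ \Phi(s_i)\le C_2\alpha_it_i.$$

By (9), $\alpha_i\Lambda(x_i)\in\partial J^i(v)$. Since $n\lambda_n\rho_n^{r-q}=\mu_n$, inequality (4) and the sum rule give
$$0\ge J^i(v^i)-J^i(v)\ge-\alpha_i(s_i-t_i)+c_0\eta\mu_n\|v^i-v\|^q.$$
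Also $|s_i-t_i|\le\kappa\|v^i-v\|$. With $\gamma=\min\{1,c_0\eta\kappa^{-q}\}$ we obtain
$$\gamma\mu_n|s_i-t_i|^{q-1}\le|\alpha_i|.\tag{10}$$
Lemma 2.2(1) and the evenness of $\Phi$ now yield $\Phi'_{\mu_n}(|s_i|)\le|\alpha_i|/\gamma$. By (C),
$$\Phi(s_i)\le M|s_i||\alpha_i|/\gamma.\tag{11}$$

Let $\tau=\max\{|t_i|,1\}$. If $|s_i|>2\tau$, then (7) applies at $2\tau$, so $|\alpha_i|\le\Phi(2\tau)/\tau\le2^qM\mu_n\tau^{q-1}$. By (10), in all cases
$$|s_i|\le C_1\tau,\qquad C_1=1+(2^qM/\gamma)^{1/(q-1)}\ge2.$$
Since $|s_i|>C_1L$, we have $\tau>L\ge1$, hence $\tau=|t_i|$. Now (11) gives the claim with $C_2=MC_1/\gamma$.

**Step 2.** *For every $\varepsilon>0$ there is a deterministic $L\ge1$ with the following property. Almost surely, for every sequence $(\zeta_n)$ in $\mathcal X\times\mathbb R$ whose $n$-th output lies in $[-\sigma_n,\sigma_n]$, the lists $\mathbf z=(Z_1,\dots,Z_n,\zeta_n)$ satisfy, for large $n$,*
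$$\|v\|\le\rho_n\qquad\text{and}\qquad\sum_{i=1}^{n+1}\alpha_it_i\,1_{|t_i|>L}\le\varepsilon n.$$

Work on $\Omega_0$. By (8), $\Phi(e_w(\zeta_n))=o(n)$ for each fixed $w$. Comparing $J(v)$ with $J(\bar w_k)$ shows that the minimizers $v$ form an asymptotically optimal sequence. Thus $\|v\|=o(\rho_n)$ and $t_{n+1}=o(\rho_n)$. By (3) and (8), $\alpha_{n+1}t_{n+1}\le\Phi(2t_{n+1})=o(n)$.

Let $w$ be one of the $\bar w_k$, and set
$$a_i=e_w(z_i),\qquad D_i=\Phi(a_i)-\Phi(t_i)+\alpha_i(t_i-a_i)\ge0.$$
Testing (9) against $w-v$ gives $\sum_{i\le n+1}\alpha_i(t_i-a_i)\le n\lambda_nG(w)$. Since $R_n(Av)\to R_*$,
$$\limsup\frac1n\sum_{i\le n}D_i\le R(Aw)-R_*.$$

Put $\theta=c^{1/3}$. If $|t_i|\ge\theta|a_i|$, then $(1-1/\theta)\alpha_it_i\le\alpha_i(t_i-a_i)\le D_i+\Phi(t_i)$. Otherwise (3) gives $\alpha_it_i\le\Phi(\theta^2a_i)/(\theta-1)$. So, when $\Phi(L)\ge2K$,
$$\alpha_it_i1_{|t_i|>L}\le\frac\theta{\theta-1}\Big(D_i+2(\Phi(t_i)-K)_++\Phi(\theta^2a_i)1_{\theta|a_i|>L}\Big).$$
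By (5) and the strong law, the upper limit of the average over $i\le n$ is at most
$$\frac\theta{\theta-1}\Big(R(Aw)-R_*+2(R_*-R^K)+P\big(\Phi(\theta^2e_w)1_{\theta|e_w|>L}\big)\Big).$$
The function $\Phi(\theta^2e_w)$ is integrable because $\theta^2<c$. Choosing $w$, then $K$, then $L$ makes this deterministic bound smaller than $\varepsilon$. The exceptional null set does not depend on $(\zeta_n)$.

**Step 3.** Fix $\varepsilon>0$ and the corresponding $L$. Let $g_i(\mathbf z)=\Phi(s_i)$ if $\|v^i\|\le\rho_n$ and $C_1L<|s_i|\le\rho_n/M$, and let $g_i(\mathbf z)=0$ otherwise. The set
$$E_n=\Big\{\mathbf z\ \Big|\ \sum_{i=1}^{n+1}g_i(\mathbf z)\le C_2\varepsilon n\Big\}$$
is measurable and invariant under permutations. By exchangeability,
$$V_n=\int(1_{E_n}g_{n+1})(Z_1,\dots,Z_n,\zeta)\,\mathrm dP(\zeta)\qquad\text{satisfies}\qquad\mathsf EV_n\le C_2\varepsilon.$$

Let $\Omega_n$ be the event that $(Z_1,\dots,Z_n,\zeta)\in E_n$ for $P$-a.e. $\zeta=(x,y)$ with $|y|\le\sigma_n$. It is measurable by Fubini's theorem. Almost surely it occurs for all large $n$, since otherwise we could select a sequence $(\zeta_n)$ contradicting Steps 1 and 2. Hence $\mathsf P(\Omega_n)\to1$.

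Take $n$ large and suppose that $\Omega_n$ occurs and $\|u_n\|\le\varepsilon_n\rho_n$. For the lists just considered, $v^{n+1}=u_n$. If $|y|>\sigma_n$, then $|e_{u_n}(x,y)|\le c|y|$. If $|y|\le\sigma_n$, then $|e_{u_n}(x,y)|\le c\sigma_n\le\rho_n/M$. Therefore, for an integer $K'\ge\Phi(C_1L)$,
$$R(Au_n)\le P\big(\Phi(e_{u_n})\wedge K'\big)+\mathsf E\big[\Phi(cY)1_{|Y|>\sigma_n}\big]+V_n.$$
The middle term tends to $0$. By (5) and Markov's inequality, for every $\delta>0$,
$$\limsup\mathsf P[R(Au_n)>R_*+2\delta]\le C_2\varepsilon/\delta.$$
Since $C_2$ does not depend on $\varepsilon$, this proves 1 ⇒ 2 in Theorem 5.1, and 2 ⇒ 3 is trivial. Lemma 3.1(2) gives 1 ⇒ 2 and the last assertion in Theorem 5.2. ∎

### 5.2 Necessity

Here $r>1$ is arbitrary. For $j\ge1$, set $\epsilon_j=2^{-j-2}$ and choose $\delta_j\in\,]0,1]$ so small that
$$B_j:=r\max\{1,\delta_j^{r-q},\Phi(2)^{1-q/r}\}\qquad\text{satisfies}\qquad B_j\delta_j^q\le\epsilon_j\Phi(1)/8.$$

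**Lemma 5.3.** *Suppose that integers $n_j\ge j/\epsilon_j$ and numbers $s_j\in[1,\delta_j\rho_{n_j}]$ and $\pi_j\in\,]0,\epsilon_j]$ satisfy*
$$jB_j\pi_j\,s_j\Phi'_{\mu_{n_j}}(s_j)\le\epsilon_j\Phi(1)/8.\tag{12}$$
*Then there is a $(q,r)$-problem as in Theorem 5.1(3) in which, with probability tending to one as $j\to+\infty$,*
$$P_{\mathcal X}\big[|Au_{n_j}-f_*|>s_j\big]\ge\pi_j/2.$$

*Proof.* Let $N_j=2jn_j^2$ and $\theta_j=\delta_j\rho_{n_j}$. The countable set $\mathcal X$ consists of a point $o$ and of blocks $\{a_j,x_{j,1},\dots,x_{j,N_j}\}$. Give mass $\epsilon_j$ to $a_j$, mass $\pi_j/N_j$ to each $x_{j,l}$, and the remaining mass to $o$. Let $Y=f_*(X)$, where $f_*=2$ at the points $a_j$ and $f_*=0$ elsewhere. On $\mathcal F=\ell^q(\mathcal X)$ define
$$Au(o)=u(o),\qquad Au(a_j)=\frac{u(a_j)}{\theta_j},\qquad Au(x_{j,l})=\frac{s_j}{\theta_j}u(a_j)+u(x_{j,l}).$$
The features have norm at most $2$. The range of $A$ contains every finitely supported function, so $\inf R\circ A=0=R_*$. Thus Assumption 4.1 holds.

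Fix $j$ and drop this index. Among the $n$ observations, let $k_0$ be the number at $a$ and $k$ the number at the points $x_l$. Chebyshev's inequality, Markov's inequality and a union bound show that, with probability at least $1-6/j$,
$$k_0\ge n\epsilon/2,\qquad k\le jn\pi,\qquad\text{and no }x_l\text{ is observed twice}.$$
We work on this event. Write $u=u_n$, $\mu=\mu_n$, $\rho=\rho_n$ and $\xi=u(a)/\theta$.

The gradient of $n\lambda_n\|\cdot\|^r$ at $u$ has coordinates $\nu|u(x)|^{q-2}u(x)$, where $\nu=rn\lambda_n\|u\|^{r-q}$. If $u=0$, take $\nu=1$. Consider the optimality condition coordinate by coordinate.

- At an unobserved $x_l$ it gives $u(x_l)=0$, so $Au(x_l)=\xi s$.
- At an observed $x_l$ it gives $Au(x_l)=t_\nu(\xi s)$, with associated subgradient $\Phi'_\nu(\xi s)$.
- At $a$, after multiplication by $\theta$, it gives
$$k_0\alpha=ks\,\Phi'_\nu(\xi s)+\nu\theta^q|\xi|^{q-2}\xi\qquad\text{for some }\alpha\in\partial\Phi(2-\xi).\tag{13}$$

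Suppose that $\xi\le1$. Then $\alpha\ge\Phi(1)$ by (3), so (13) forces $\xi>0$. We claim that $\nu\xi^{q-1}\le B\mu$. If $r\le q$, then $\|u\|\ge\xi\delta\rho$ gives $\nu\xi^{q-1}\le r\delta^{r-q}\xi^{r-1}\mu$. If $r>q$, then $\lambda_n\|u\|^r\le R_n(0)\le\Phi(2)$ gives $\nu\le r\Phi(2)^{1-q/r}\mu$. This proves the claim. Lemma 2.2(3), (13) and (12) now yield
$$\frac{n\epsilon\Phi(1)}2\le jn\pi B\,s\Phi'_\mu(s)+nB\delta^q\le\frac{n\epsilon\Phi(1)}4,$$
a contradiction. Hence $\xi>1$, and $Au>s$ at every unobserved $x_l$. These points have total mass at least $\pi/2$. ∎

Set $M_j=\max\{1/\delta_j,\ 16j^2B_j/(\epsilon_j\Phi(1))\}$.

*Suppose that (C) fails.* By Lemma 2.2(4), there are $n_j\ge j/\epsilon_j$ and $s_j\in[1,\rho_{n_j}/M_j]$ with
$$\Phi(s_j)\ge2j/\epsilon_j,\qquad\Phi(s_j)>M_js_j\Phi'_{\mu_{n_j}}(s_j).$$
Then $\pi_j=2j/\Phi(s_j)$ satisfies (12). In the problem of Lemma 5.3, $R(Au_{n_j})\ge j$ with probability tending to one, whereas $R_*=0$. The regression function is unique and $R(f)=\int\Phi(f-f_*)\,\mathrm dP_{\mathcal X}$. So for $j\ge2$ we also have $\|Au_{n_j}-f_*\|_\Phi\ge1$ on these events.

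*Suppose that $\Phi\notin\Delta_2$,* and let $(\lambda_n)$ be any vanishing sequence. Choose $s_j\ge1$ with $\Phi(4s_j)\ge\max\{2/\epsilon_j,M_j\Phi(2s_j)\}$. Then choose $n_j\ge j/\epsilon_j$ with $\delta_j\rho_{n_j}\ge s_j$. By Lemma 2.2(1), $\pi_j=2/\Phi(4s_j)$ satisfies (12). With probability tending to one, $\int\Phi(4(Au_{n_j}-f_*))\,\mathrm dP_{\mathcal X}>1$, and hence $\|Au_{n_j}-f_*\|_\Phi\ge1/4$.

This completes the proofs of Theorems 5.1 and 5.2. ∎

**Remark 5.4.** The moment assumption cannot be weakened to $c=1$. Let $\mathcal X$ be a singleton, $\mathcal F=\mathbb R$, $Au=u$, $G=|\cdot|^2$ and $\Phi(t)=e^{t^2}-1$. Let $Y$ have density proportional to $e^{-y^2}/(1+y^2)$. Then $R$ is finite only at $0$, while $u_n\ne0$ almost surely.

## 6. Explicit forms of the criterion

For $n\ge\Phi(1)$, let $b_n\ge1$ be the unique solution of
$$b_n^q\max_{1\le s\le b_n}\frac{\Phi(s)}{s^q}=n.$$

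**Proposition 6.1.** *Condition (C) implies $\liminf\lambda_nb_n^r>0$. The converse holds in each of the following cases:*

1. *$q=2$;*
2. *$\Phi\in\Delta_2$;*
3. *on some half-line $[t_0,+\infty[$, $\Phi$ is differentiable and $(\Phi')^{1/(q-1)}$ is convex.*

*Proof.* We have seen that (C) implies (7), and (7) gives $\rho_n/M\le b_n$. Conversely, let $\rho_n\le Cb_n$ with $C\ge1$. For $1\le s\le\rho_n/C$ we have $\Phi(s)\le n(s/b_n)^q\le C^q\mu_ns^q$, which is (7) with $M=C^q$.

It remains to deduce (C) from (7). Let $\mu=\mu_n$, $1\le s\le\rho_n/(4M)$ and $t=t_\mu(s)$.

1: By (3) and (7),
$$\Phi(s)\le\Phi(t)+(s-t)\frac{\Phi(2s)}s\le t\Phi'_\mu(s)+4Ms\mu(s-t)\le(1+4M)s\Phi'_\mu(s).$$

2: Lemma 2.2(2) with $t'=s/2$ gives $s\Phi'_\mu(s)\ge\min\{2\Phi(s/2),2^{1-q}\mu s^q\}$. By $\Delta_2$ and (7), both terms are at least a constant multiple of $\Phi(s)$.

3: By (7), $\mu\ge\Phi(1)/M$. If $t<t_0$, then $\mu(s-t)^{q-1}\le\Phi'(t_0)$, so $s$ is bounded independently of $n$. By Lemma 2.2(4) we may therefore assume $t\ge t_0$. Set $g=(\Phi')^{1/(q-1)}$. Then $g(t)=\mu^{1/(q-1)}(s-t)$, and (3) and (7) give $g(2s)\le C'\mu^{1/(q-1)}s$. By convexity,
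$$g(s)-g(t)\le(s-t)g(2s)/s\le C'g(t).$$
Thus $\Phi(s)\le s\Phi'(s)\le(1+C')^{q-1}s\Phi'_\mu(s)$. ∎

**Example 6.2.** For each loss below, (C) is equivalent to $\liminf\lambda_nb_n^r>0$.

| Loss | Order of $b_n$ | In $\Delta_2$ |
|---|---|---|
| $\lvert t\rvert^p$, $p\ge1$ | $n^{1/\max\{p,q\}}$ | yes |
| Huber, $\log\cosh t$ | $n^{1/q}$ | yes |
| $\Phi'(t)=t^{p-1}\log^a(e+t)$ for $t\ge0$, with $p\ge q$, $a\ge0$ | $(n/\log^an)^{1/p}$ | yes |
| $e^{\lvert t\rvert^\beta}-1$, $\beta\ge1$ | $(\log n)^{1/\beta}$ | no |

A $(q,r)$-problem with $r>q$ is also an $(r,r)$-problem. So Theorem 5.1 gives the exact condition for $r>q$ as well, whenever (C) is unchanged on replacing $q$ by $r$. This covers the last row for every $r>1$.

For $q>2$, the condition on $b_n$ is not sufficient in general.

**Example 6.3.** Let $q>2$, $a_1=e$ and $a_{j+1}=\exp(a_j^{q-1}+1)$. Put $\Phi'(t)=(t/e)^{q-1}$ on $[0,e]$, and continue $\Phi'$ by linear interpolation through the values
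$$\Phi'(a_j)=\log a_j,\qquad\Phi'(a_j+1)=a_j^{q-1}.$$
Then $\Phi$ is strictly convex, of class $\mathcal C^1$, and $\Phi\le|\cdot|^q$. In particular $b_n\asymp n^{1/q}$.

Take $\lambda_n=n^{-r\gamma}$ with $1/(2q-2)<\gamma\le1/q$. This sequence satisfies (C) for the loss $|\cdot|^q$, but not for $\Phi$. Indeed, given $M$, let $s=a_j+2$ and $n=\lceil(Ms)^{1/\gamma}\rceil$. Then $s\le\rho_n/M$ and $\mu_n\asymp a_j^{1/\gamma-q}=o(a_j^{q-2})$. Lemma 2.2(1) with $t'=a_j$ gives
$$s\Phi'_{\mu_n}(s)\le s\max\{\log a_j,2^{q-1}\mu_n\}=o(a_j^{q-1}),$$
whereas $\Phi(s)\ge a_j^{q-1}$.

## 7. Strong consistency with general regularizers

The last result needs neither convexity of $G$ nor exact minimization.

**Theorem 7.1 (Strong consistency).** *Suppose that Assumption 4.1 holds, that $\mathcal F^*$ has type $q^*$, that $\Phi\in\Delta_2$, and that $\lambda_n\to0$. Set $\varrho_n=\sup\{\|u\|\mid\lambda_nG(u)\le\mathsf E\Phi(Y)+1\}$ and assume*
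$$\varrho_n^q\log^3n=o(b_n^q).$$
*Then, almost surely, every sequence $(w_n)$ that minimizes the objective in (1) up to an error $o(1)$ satisfies $R(Aw_n)\to R_*$. If $f_*$ is a.e. unique, it also satisfies $\|Aw_n-f_*\|_\Phi\to0$.*

*Proof.* We use the following consequence of the relative deviation margin bound of [15, Section 3]. Let $\mathcal H$ be a countable class of measurable functions whose fat-shattering dimension at scale $s/16$ is at most $d$, where $d\ge1$, and let $n\ge2$. With probability at least $1-n^{-3}$, every $h\in\mathcal H$ satisfies
$$P[h\le0]\le2P_n[h<s]+Cd\log^2n/n,$$
where $C$ is absolute.

If $\{Au\mid\|u\|\le\varrho_n\}$ shatters $d$ points with margin $\gamma$, averaging over signs gives $d\gamma\le\varrho_nT\kappa d^{1/q^*}$. Hence $d\le(T\kappa\varrho_n/\gamma)^q$, as observed by Gurvits [16]. Apply the margin bound to $2s-Au$, with $u$ in a countable dense symmetric subset of the ball, for each of the $O(\log n)$ values $s=2^j\in[1,\kappa\varrho_n]$. By the Borel–Cantelli lemma and density, almost surely, for large $n$, all these $s$ and all $\|u\|\le\varrho_n$,
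$$P\big[|Au|>2s\big]\le2P_n\big[|Au|\ge s\big]+C(\varrho_n/s)^q\log^2n/n.\tag{14}$$
Here and below $C$ is independent of $n$, $s$ and $u$.

On $\Omega_0$, the sequence $(w_n)$ is asymptotically optimal. Since $R_*\le\mathsf E\Phi(Y)$, eventually $\|w_n\|\le\varrho_n$. Also $b_n^q\le n/\Phi(1)$, so Lemma 4.2 applies.

Let $f_n=Aw_n$. For large $n$ we have $|f_n|\le\kappa\varrho_n\le b_n$, and $\Phi(s)\le n(s/b_n)^q$ on $[1,b_n]$. Multiply (14) by $\Phi(4s)\le C\Phi(s)$ and sum over $s=2^j\in[2^J,\kappa\varrho_n]$. Since $\sum_{2^j\le|t|}\Phi(2^j)\le2\Phi(t)$, we obtain
$$P\big(\Phi(f_n)1_{|f_n|>2^{J+1}}\big)\le C\,P_n\big(\Phi(f_n)1_{|f_n|\ge2^J}\big)+C(\varrho_n/b_n)^q\log^3n.\tag{15}$$

Say that nonnegative functions $h_n$ have *vanishing tails* under measures $Q_n$ if $\lim_K\limsup_nQ_n(h_n-K)_+=0$. This property passes to sums, to constant multiples and to smaller nonnegative functions. By $\Delta_2$, $\Phi(a+b)\le C(1+\Phi(a)+\Phi(b))$.

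Under $P_n$, both $\Phi(e_{w_n})$ and $\Phi(y)$ have vanishing tails, by (5) and the strong law. Hence so does $\Phi(f_n)$. By (15), $\Phi(f_n)$ has vanishing tails under $P$, and therefore so does $\Phi(e_{w_n})$. The first inequality in (5) now gives $\limsup R(f_n)\le R_*$. Lemma 3.1(2) completes the proof. ∎

For $\Phi=|\cdot|^p$ and $G=\eta\|\cdot\|^r+H$, the growth hypothesis of Theorem 7.1 follows from
$$\lambda_n^{1/r}\,n^{1/\max\{p,q\}}(\log n)^{-3/q}\to+\infty.$$
For every $p>1$ and $r>1$ this is weaker than (2) by a power of $n$, and the conclusion is almost sure.

Two questions are not settled here. For $r>q$ we do not have an exact criterion for every loss, although for $\Delta_2$ losses Theorems 5.1 and 7.1 leave only a logarithmic gap. We also do not know whether (C) gives almost sure convergence when $r\le q$.

## References

[1] S. Salzo, *Nonparametric regression in Orlicz spaces?* Talk at the Convegno Italo-Francese, Sestri Levante, September 2014.

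[2] P. L. Combettes, S. Salzo and S. Villa, Regularized learning schemes in feature Banach spaces, *Analysis and Applications* 16, 1–54, 2018.

[3] A. Christmann and I. Steinwart, Consistency and robustness of kernel-based regression in convex risk minimization, *Bernoulli* 13, 799–819, 2007.

[4] H. Köhler, On the connection between $L_p$- and risk consistency and its implications on regularized kernel methods, *Journal of Machine Learning Research* 25, 1–33, 2024.

[5] M. Schölpple, F. Liu and I. Steinwart, Self-regularized learning methods, arXiv:2603.17160, 2026.

[6] I. Kalogridis, Generalized nonparametric regression in reproducing kernel Hilbert spaces: consistency and rates of convergence, arXiv:2606.22993, 2026.

[7] T. Zhang, Leave-one-out bounds for kernel methods, *Neural Computation* 15, 1397–1437, 2003.

[8] J. Mourtada and L. Rosasco, An elementary analysis of ridge regression with random design, *Comptes Rendus Mathématique* 360, 1055–1063, 2022.

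[9] O. Bousquet and A. Elisseeff, Stability and generalization, *Journal of Machine Learning Research* 2, 499–526, 2002.

[10] N. El Karoui, D. Bean, P. J. Bickel, C. Lim and B. Yu, On robust regression with high-dimensional predictors, *Proceedings of the National Academy of Sciences* 110, 14557–14562, 2013.

[11] L. Zhou, F. Koehler, P. Sur, D. J. Sutherland and N. Srebro, A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models, arXiv:2210.12082, 2022.

[12] Z.-B. Xu and G. F. Roach, Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces, *Journal of Mathematical Analysis and Applications* 157, 189–210, 1991.

[13] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II*, Springer, 1979.

[14] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[15] C. Cortes, M. Mohri and A. T. Suresh, Relative deviation margin bounds, arXiv:2006.14950, 2020.

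[16] L. Gurvits, A note on a scale-sensitive dimension of linear bounded functionals in Banach spaces, *Theoretical Computer Science* 261, 81–90, 2001.
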